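# REMOVABLE SETS FOR THE CODERIVATIVE CRITERION OF OPENNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive lower bound on the coderivative forces openness at a linear rate. We study the closed sets on which this bound may be left unchecked, for maps from $\mathbb R^n$ into $\mathbb R^m$ with $n>m\ge2$. A closed set is removable for continuous maps if and only if it is countable. A closed set which is porous along line segments is removable for Lipschitz maps if and only if its modified lower dimension is at most $m-1$; without porosity this equivalence fails. Thus some sets of Hausdorff dimension $n$ are removable for Lipschitz maps, whereas no Ahlfors regular Cantor set of dimension greater than $m-1$ is. Under porosity assumptions, the sufficiency part holds for multifunctions, with no loss in the rate or the radii. For $m=2$ we determine all closed sets which are removable for Lipschitz maps in a stable sense. We apply the results to the multiplier rule.

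**MSC 2020.** 49J53, 49J52, 28A80, 54C10, 90C26.

**Key words.** Openness at a linear rate, coderivative, multifunction, removable set, lower dimension, multiplier rule.

## 1. INTRODUCTION AND PRELIMINARY RESULTS

Our purpose is to find out at which points the coderivative criterion for openness really has to be verified. The criterion was developed by B. Mordukhovich [12] and A. D. Ioffe [8], among others; see the survey [9]. M. Durea [3] proved it for an abstract subdifferential, with explicit neighborhoods for both the hypothesis and the conclusion. These results impose the hypothesis at every point of a neighborhood, including the singular points, where the coderivative is hardest to compute.

Convexification allows one to ignore singular points. The open mapping theorem of B. H. Pourciau [13] uses the Clarke Jacobian, which does not see null sets [5], but it gives only a sufficient condition. For a class of multifunctions, H. Gfrerer and J. V. Outrata [7] study strong regularity through limits of tangent spaces. Differentiable maps with small critical sets were studied by P. T. Church and J. G. Timourian [2] and by J. Saint Raymond [14]. We know of no earlier description of the sets which the coderivative criterion itself can ignore.

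We treat this question for $n>m\ge2$. Theorem 1 removes from the criterion of [3] certain porous sets of modified lower dimension at most $m-1$. Theorem 2 constructs maps which satisfy the criterion off a Cantor set and yet are not open. Together they give Theorem 3, which covers all closed sets for continuous maps, and a large class of porous sets for Lipschitz maps. Theorem 4 covers all closed sets for a stable form of the Lipschitz problem when $m=2$. The exact Lipschitz problem for arbitrary closed sets is not settled here; Proposition 2 shows that the modified lower dimension alone cannot settle it.

Throughout, $X=\mathbb R^n$, $Y=\mathbb R^m$, $m\ge2$, and $d=m-1$. These spaces and $Z=X\times Y$ carry Euclidean norms. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. Lebesgue and Hausdorff measures are $\mathcal L^k$ and $\mathcal H^k$.

We use a subdifferential $\partial$ and the sets $N_S(z)=\partial I_S(z)$, where $I_S$ is the indicator function of a closed set $S\subset Z$. We assume:

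(S1) $\partial$ is the usual subdifferential on convex functions, and $N_S(z)$ is a cone;

(S2) if a continuous convex function $h$ attains its minimum on $S$ at $z$, then for each $\varepsilon>0$ there are $z_1\in B(z,\varepsilon)$, $z_2\in S\cap B(z,\varepsilon)$, $z_1^*\in\partial h(z_1)$ and $z_2^*\in N_S(z_2)$ with $|z_1^*+z_2^*|<\varepsilon$;

(S3) $N_S(z)$ is contained in the limiting normal cone.

The first two properties follow from the axioms of [3], and they suffice for Theorem 1. The Fréchet, Dini–Hadamard and limiting subdifferentials have all three.

For $F:X\rightrightarrows Y$ with closed graph, $x^*\in D^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N_{\operatorname{Gr}F}(x,y)$. Given $a>0$, we say that *condition* $(C_a)$ holds on $O\subset Z$ if

$$(x,y)\in O\cap\operatorname{Gr}F,\quad |y^*|=1,\quad x^*\in D^*F(x,y)(y^*)\quad\Longrightarrow\quad |x^*|\ge a.$$

For a single-valued map, "on $U\subset X$" means on $U\times Y$.

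**Definition 1.** A closed set $E\subset X$ is *removable* for a class of maps $f:X\to Y$ if, for every $f$ in the class, every $a>0$ and every ball $B(x,r)$, condition $(C_a)$ on $B(x,r)\setminus E$ implies $B(f(x),ar)\subset f(B(x,r))$.

We take the next notions from [6]. Let $\mathcal N(A,\rho)$ be the least number of balls of radius $\rho$ which cover $A$.

**Definition 2.** The *Assouad dimension* $\dim_AE$ is the infimum of the $t$ for which there is $C$ with $\mathcal N(E\cap B(x,R),\rho)\le C(R/\rho)^t$ for all $x$ and $0<\rho<R$.

For a bounded set $K$ with at least two points, the *lower dimension* $\dim_LK$ is the supremum of the $s$ for which there is $c>0$ with
$$\mathcal N(K\cap B(x,R),\rho)\ge c(R/\rho)^s\qquad(x\in K,\ 0<\rho<R<\operatorname{diam}K).$$
The *modified lower dimension* $\dim_{ML}E$ is the supremum of $\dim_LK$ over such $K\subset E$, and is $0$ if there is none.

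Both $\dim_A$ and $\dim_{ML}$ are monotone and bi-Lipschitz invariant. They equal $s$ on compact Ahlfors $s$-regular sets.

**Definition 3.** A closed set $E$ is *$k$-porous* if there is $\kappa>0$ such that every flat $k$-dimensional disc, of any radius $r$, has a point at distance at least $\kappa r$ from $E$.

If $E\subset G$, then $E$ is *porous in $G$* if there is $\kappa>0$ such that, for all $p\in E$ and $0<r\le1$, some $q\in G\cap\overline B(p,r)$ satisfies $\operatorname{dist}(q,E)\ge\kappa r$.

A *limit set* of $E$ is a Painlevé–Kuratowski limit of sets $(E-p_j)/r_j$ with $r_j>0$.

**Remark 1.** Every sequence of closed sets has a convergent subsequence, and the distance functions then converge locally uniformly. Hence the porosity conditions and the covering estimate for $\dim_A$ pass to limits when their constants are fixed. It also follows that $E$ is $k$-porous if and only if no limit set of $E$ contains a $k$-dimensional disc.

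If $E$ is $k$-porous and $\varphi$ is Lipschitz on $\mathbb R^k$, then $\varphi$ cannot have an injective derivative at a density point of $\varphi^{-1}(E)$. Otherwise a tangent disc of radius $r$ would lie within $o(r)$ of $E$. So $E$ is purely $k$-unrectifiable.

## 2. MAIN RESULTS

We first restate the criterion in metric terms. Let $G=\operatorname{Gr}F$ be closed.

**Definition 4.** A point $(x,y)\in G$ is *$(b,r)$-blocked*, where $b,r>0$, if there is $v\in Y$ with $|v-y|=r$ and
$$|y'-v|+b|x'-x|\ge r\quad\text{for all }(x',y')\in G.$$
We denote by $\Sigma_a(G)$ the set of points which are $(b,r)$-blocked for some $b<a$ and some $r>0$. For a map $f$, the projection of $\Sigma_a(\operatorname{Gr}f)$ on $X$ is denoted by $\Sigma_a(f)$.

A blocked point remains blocked when $b$ increases or $r$ decreases; in the latter case, move $v$ towards $y$.

**Lemma 1.** *Let $p=(x,y)\in G$.*

a) *For $v\in Y$ and $b>0$ there is $q=(u,w)\in G$ with $|w-v|+b|u-x|\le|y-v|$, such that either $w=v$ or $q$ is $(b,|w-v|)$-blocked.*

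b) *If $\Sigma_a(G)$ misses $B(x,r)\times B(y,2ar)$, then $B(y,ar')\subset F(B(x,r'))$ for $0<r'\le r$.*

*Proof.* For a), let $q$ minimize $|w-v|+b|u-x|$ on $G$ and use the triangle inequality. For b), let $|v-y|<ar'$ and choose $b<a$ with $|v-y|<br'$. The point $q$ from a) has $|u-x|<r'$ and $|w-y|<2ar'$. It is not in $\Sigma_a(G)$, so $w=v$. □

We call $q$ a *step from $p$ towards $v$ with parameter $b$*. Note that
$$|q-p|\le(2+1/b)\,|v-y|.\tag{1}$$

**Lemma 2.** *Condition $(C_a)$ holds on an open set $O$ if and only if $\Sigma_a(G)\cap O=\emptyset$.*

*Proof.* The direct implication is the argument of [3, Theorem 1]. A $(b,r)$-blocked point minimizes $|y'-v|+b|x'-x|$ on $G$. Near that point, the subgradients $(x^*,y^*)$ of this function satisfy $|x^*|\le b$ and $|y^*|=1$. If $b<a$, then (S2) gives normals which, after normalization, violate $(C_a)$.

Conversely, let $(x^*,-y^*)$ be a Fréchet normal at $(x,y)\in G\cap O$, with $|y^*|=1$, and let $b<a$. For small $t>0$, Lemma 1 gives $(u,y-ty^*)\in G$ with $|u-x|\le t/b$. Then $\langle x^*,u-x\rangle+t\le o(t)$, so $|x^*|\ge b$. Let $b\uparrow a$, pass to limiting normals and use (S3). □

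**Lemma 3.** *Let closed sets $G_j$ converge to $G$.*

a) *A limit of $(b,r)$-blocked points of $G_j$ is $(b,r)$-blocked in $G$.*

b) *If $q$ is $(\beta,3\rho)$-blocked in $G$ and $\beta<b$, then for large $j$ there are $(b,\rho)$-blocked points of $G_j$ which converge to $q$.*

*Proof.* Part a) follows by passing to the limit in Definition 4. For b), let $q=(x,y)$, let $v$ be as in Definition 4, and put $v'=y+\frac23(v-y)$. Choose $q_j\in G_j$ with $q_j\to q$, and let $q_j'$ be a step in $G_j$ from $q_j$ towards $v'$ with parameter $b$. The sequence $(q_j')$ is bounded, and each cluster point $(u,w)\in G$ satisfies
$$3\rho\le|w-v|+\beta|u-x|\le|w-v'|+\rho+b|u-x|\le3\rho.$$
Equality forces $u=x$, $|w-v'|=2\rho$ and $v'\in[w,v]$. Hence $w=y$. So $q_j'\to q$, and $q_j'$ is $(b,\rho)$-blocked for large $j$. □

**Lemma 4.** *Given $\kappa,M,\sigma>0$, there is $\varepsilon>0$ with the following property. Let $E$ be $1$-porous with constant $\kappa$, and let $\gamma$ be a curve, defined on an interval of length at most $1$, with $\frac12|t-s|\le|\gamma(t)-\gamma(s)|\le M|t-s|$. Then $\mathcal L^1\{t:\operatorname{dist}(\gamma(t),E)\le\varepsilon\}<\sigma$.*

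*Proof.* Otherwise, after translations, we obtain in the limit a bi-Lipschitz curve $\gamma$ and a $1$-porous set $E$ with $\mathcal L^1(\gamma^{-1}(E))\ge\sigma$. This contradicts Remark 1. □

The next lemma shows that one blocked point produces a whole wall of blocked points at every smaller scale. The parameter $b$ does not deteriorate, so the lemma can be iterated. We write $y=(\bar y,\hat y)\in\mathbb R^d\times\mathbb R$ and $e=(0,1)\in Y$.

**Lemma 5.** *Let $0<\beta\le b<a$, and let $E\subset G$ be closed sets such that:*

- *$E$ is porous in $G$, and either $E$ is $1$-porous or $\dim_AE<m$;*
- *$\Sigma_a(G)\cap B(0,1)\subset E$;*
- *$0\in G$, and $|y-e|+b|x|\ge1$ on $G$.*

*Let $W_\rho$ be the set of $(\beta,\rho)$-blocked points in $B(0,1/2)$. There are $\tau,c,C,\rho_0>0$, depending only on $n,m,a,b,\beta$ and the constants in the assumptions on $E$, such that*
$$\mathcal L^d\{z\in\mathbb R^d:\operatorname{dist}(z,\Pi W_\rho)\le C\rho\}\ge c\tag{2}$$
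*for all $0<\rho\le\rho_0$ and all linear $\Pi:Z\to\mathbb R^d$ satisfying $|\Pi(x,y)-\bar y|\le\tau|(x,y)|$.*

*Proof.* Fix $b'\in(b,a)$ and $\eta\in(0,1/4]$ with $\omega:=1-(1+\eta)b/b'>0$. Put $M=4+2/\beta$, $\ell=1/(4M)$ and $h=4\rho$. Choose $\theta\in(0,1/8)$, $\tau$ and $\rho_0$ so small that
$$\tau M\le\eta,\qquad(5+2b)\theta+\tau+8\rho_0\le\omega\ell/2.$$
Then $\|\Pi\|\le2$. By (1), a step with parameter at least $\beta$ has length at most $\frac M2|v-y|$. A step with parameter $b'$ which ends in $B(0,1)\setminus E$ reaches its target.

*Starting points.* The origin is blocked, so it lies in $E$. Choose $q_0\in G$ with $|q_0|\le\theta$ and $\operatorname{dist}(q_0,E)\ge\kappa\theta$, where $\kappa\le1$. Let $\Delta\subset\mathbb R^d$ be the ball with center $\Pi q_0$ and radius $\kappa\theta/(2M)$, and fix $z\in\Delta$.

Given $q_k=(u_k,w_k)$, let $q_{k+1}$ be a step with parameter $b'$ towards $w_k+(z-\Pi q_k,0)$. If the target is reached, then
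$$|\Pi q_{k+1}-z|\le\tau|q_{k+1}-q_k|\le\tfrac12|\Pi q_k-z|.$$
By induction the steps have total length at most $\kappa\theta/2$, so they avoid $E$ and all targets are reached. The limit $p_0\in G$ satisfies $\Pi p_0=z$ and $|p_0|\le2\theta$.

*A chain.* Let $I=\lfloor\ell/h\rfloor$. Suppose that $i<I$ and that $p_i=(x_i,y_i)$ has been defined, with $\varepsilon_i:=\Pi p_i-z$ of norm at most $h$. Put $v_i=y_i+(-\varepsilon_i,h)$, and call $i$ *free* if $\operatorname{dist}(p_i,E)>Mh$. Let $p_{i+1}$ be a step from $p_i$ towards $v_i$, with parameter $b'$ if $i$ is free and $\beta$ otherwise.

Each step has length at most $Mh$, so the chain stays in $B(0,1/2)$. For free $i$ we have $y_{i+1}=v_i$. We stop if $|y_{i+1}-v_i|\ge\rho$. In that case $p_{i+1}\in W_\rho$ and $|\Pi p_{i+1}-z|\le3Mh$, and we put $C=12M$.

If we do not stop, then $|\varepsilon_{i+1}|\le h/4+\eta h\le h$ and $\hat y_{i+1}-\hat y_i\ge3h/4$. For free $i$ we have, more precisely, $|\varepsilon_{i+1}|\le\eta h$ and $\hat y_{i+1}-\hat y_i=h$.

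Suppose that the chain never stops, and let $J$ be the number of indices which are not free. For all but at most $2J$ indices, $|x_{i+1}-x_i|\le(1+\eta)h/b'$. Since $|z|\le3\theta$, we obtain
$$|x_I|\le2\theta+(1+\eta)Ih/b'+2JMh,\qquad \hat y_I\ge Ih-Jh-2\theta,\qquad|\bar y_I|\le3\theta+h+\tau.$$
Therefore
$$1\le1-\hat y_I+|\bar y_I|+b|x_I|\le1-\omega\ell/2+(1+2bM)Jh,$$
which gives
$$Jh\ge\sigma:=\frac{\omega\ell}{2(1+2bM)}.\tag{3}$$

*Most chains stop.* Suppose first that $E$ is $1$-porous. The polygonal curve with $\gamma(ih)=p_i$ satisfies the hypothesis of Lemma 4. It lies within $2Mh$ of $E$ during a time at least $Jh$. So (3) is impossible when $\rho_0$ is small.

Suppose now that $\dim_AE<t<m$. Cover $E\cap B(0,1)$ by $O(h^{-t})$ balls of radius $h$. If $i$ is not free, then $p_i$ is within $(M+1)h$ of one of their centers $q$, and $|\Pi q-z|\le(2M+3)h$. Each center serves a bounded number of indices, because $\hat y_i$ increases by at least $3h/4$ at each step. Hence $Jh$ is bounded by a constant multiple of
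$$h\cdot\#\{q:|\Pi q-z|\le(2M+3)h\}.$$
The integral of this function of $z$ is $O(h^{m-t})$. For small $\rho_0$, (3) can therefore hold on at most half of $\Delta$.

In both cases (2) holds with $c=\mathcal L^d(\Delta)/2$. □

**Lemma 6.** *Let $E$ be closed, $\lambda\ge2$ and $s>0$. Let $\mathcal C$ be a nonempty family of closed balls centered on $E$. Suppose that each ball of $\mathcal C$, of radius $r$, contains finitely many disjoint balls of $\mathcal C$ with radii $r_i\in[r/\lambda,r/2]$ and $\sum r_i^s\ge r^s$. Then $\dim_{ML}E\ge s$.*

*Proof.* Starting from one ball, we obtain a tree of nested balls and a Cantor set $K\subset E$. Define a probability measure $\mu$ on $K$ by dividing the mass of each ball among its children in proportion to $r_i^s$. If $B'\subset B$ are balls of the tree with radii $r'$ and $r$, then $\mu(B')\le(r'/r)^s\mu(B)$.

Let $x\in K$ and $\rho<R<\operatorname{diam}K$. The largest ball $B$ of the tree which contains $x$ and has radius $r\le R/4$ lies in $B(x,R)$, and $r>R/(4\lambda)$. We may assume $\rho<r$. The maximal balls of the tree in $B$ with radius at most $\rho$ are disjoint and have radii greater than $\rho/\lambda$. So any ball of radius $\rho$ meets a bounded number of them. Comparing masses gives $\mathcal N(K\cap B,\rho)\ge c(r/\rho)^s$. □

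**Proposition 1.** *Let $E\subset G\subset Z$ be closed sets such that:*

a) *$E$ is porous in $G$;*

b) *$E$ is $1$-porous or $\dim_AE<m$;*

c) *$\dim_{ML}E<d$, or $\dim_{ML}E=d$ and $E$ is $d$-porous.*

*If $O$ is open and $\Sigma_a(G)\cap O\subset E$, then $\Sigma_a(G)\cap O=\emptyset$.*

*Proof.* Suppose not. For some $b<a$, the family $\mathcal C$ of balls $\overline B(p,r)\subset O$ with $r\le1$ and $p$ being $(b,r)$-blocked is nonempty. Their centers lie in $E$. A translation, a homothety and an orthogonal map of $Y$ bring any such ball to the setting of Lemma 5, with the same constants.

Take $\beta=b$, $\Pi(x,y)=\bar y$, and a maximal disjoint family of closed balls of radius $\rho$ centered in $W_\rho$. The doubled balls cover $W_\rho$, so by (2) the family has at least $c'\rho^{-d}$ members. For any $s<d$ this exceeds $\rho^{-s}$ when $\rho$ is small. Lemma 6 gives $\dim_{ML}E\ge d$. By c), $E$ is $d$-porous and $\dim_{ML}E=d$.

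We claim that there is $\lambda\ge2$ such that each ball of $\mathcal C$, of radius $r$, contains finitely many disjoint balls of $\mathcal C$ with
$$r/\lambda\le r_i\le r/2,\qquad\sum r_i^d\ge2r^d.\tag{4}$$
Lemma 6 then applies with $s=d+\log2/\log\lambda$, which is a contradiction.

Assume that the claim is false. For each $j\ge2$, normalize as above a ball for which (4) fails with $\lambda=j$. A subsequence of the normalized pairs $(G,E)$ converges to a pair $(G',E')$. By Remark 1 and Lemma 3, this pair satisfies the hypotheses of Lemma 5, and $E'$ is $d$-porous. We use that lemma for $(G',E')$ with $\beta=b/2$.

Call a finite family of disjoint balls $\overline B(q_i,\rho_i)$ *admissible* if $\rho_i\le1/4$ and $q_i\in W_{3\rho_i}$. Its *weight* is $\sum\rho_i^d$. By Lemma 3 b) and the failure of (4), every weight is at most $2$. Let $P(\delta)$ be the supremum of the weights of admissible families with radii at most $\delta$, and let $P_0=\lim_{\delta\downarrow0}P(\delta)$.

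Fix $\eta>0$. Choose $\delta_k\downarrow0$ with $P(\delta_k)<P_0+2^{-k}\eta$ for $k\ge1$. Choose an admissible family with radii at most $\delta_k$ and weight greater than $P_0-2^{-k}\eta$, and let $V_k$ be its union. Adding families shows that
$$\text{an admissible family with radii at most }\delta_k\text{ which misses }V_k\text{ has weight less than }2^{1-k}\eta.\tag{5}$$

The compact set $K=\bigcap_kV_k$ lies in $E'$ and has $\mathcal H^d(K)<\infty$. It is purely $d$-unrectifiable by Remark 1. By the Besicovitch–Federer theorem [11, Theorem 18.1], the orthogonal projection of such a set on almost every $d$-plane is null. We can therefore choose $\Pi$ as in Lemma 5 with $\mathcal L^d(\Pi K)=0$.

Take $\varepsilon>0$ such that the closed $2\varepsilon$-neighborhood of $\Pi K$ has measure less than $c/2$. By compactness there is $k_0$ such that, for all small $\rho$, every ball $\overline B(q,\rho)$ which meets each of $V_1,\dots,V_{k_0}$ satisfies $\operatorname{dist}(\Pi q,\Pi K)\le\varepsilon$. (If $K=\emptyset$, there are no such balls.)

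For small $\rho$, take a maximal disjoint family of closed balls of radius $\rho$ centered in $W_{3\rho}$. By (5), those which miss one of $V_1,\dots,V_{k_0}$ have total weight less than $2\eta$. Every point within $3C\rho$ of $\Pi W_{3\rho}$ is within $(3C+5)\rho$ of the image of a center. Hence (2), at scale $3\rho$, gives
$$c\le c/2+2\eta\,(3C+5)^d\,\mathcal L^d(B(0,1)).$$
The constants $c$ and $C$ do not depend on $\eta$, so this is false for small $\eta$. The claim follows. □

We can now remove $E$ from the criterion, keeping the rate and the radii of [3].

**Theorem 1.** *Let $m\ge2$, let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, and let $(x,y)\in\operatorname{Gr}F$. Suppose that a closed set $E\subset\operatorname{Gr}F$ and numbers $a,r>0$ satisfy:*

a) *$E$ is porous in $\operatorname{Gr}F$;*

b) *$E$ is $1$-porous or $\dim_AE<m$;*

c) *$\dim_{ML}E<m-1$, or $\dim_{ML}E=m-1$ and $E$ is $(m-1)$-porous;*

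d) *$(C_a)$ holds on $(B(x,r)\times B(y,2ar))\setminus E$.*

*Then $B(y,ar')\subset F(B(x,r'))$ for every $r'\in(0,r]$.*

*Proof.* Put $O=B(x,r)\times B(y,2ar)$. The direct implication of Lemma 2 gives $\Sigma_a(\operatorname{Gr}F)\cap O\subset E$. Apply Proposition 1 and Lemma 1 b). □

We turn to the converse, and assume from now on that $n>m$. The idea is to replace the singular set of a model map by many small, separated copies of the model, and to repeat. It is related to the chopping of wrinkles in [4].

We say that a map $g$ is *$a$-open at $x$ within $P$* if, for each unit vector $v\in Y$ and all small $t>0$, there is $x'\in P$ with $g(x')=g(x)+tv$ and $|x'-x|\le t/a$. This implies $x\notin\Sigma_a(g)$. The property is preserved by bi-Lipschitz changes of the variable, up to a change of $a$.

Let $Q_t=[-t,t]^n$ and $D=Q_3$. Let $\psi:D\to Q_2$ be the identity on $Q_2$. On $Q_3\setminus\operatorname{int}Q_2$, let $\psi$ be a piecewise affine homeomorphism onto $Q_2\setminus\operatorname{int}Q_1$ which equals $x$ on $\partial Q_2$ and $x/3$ on $\partial Q_3$. To obtain it, cut both shells into frusta over the faces of the cube and match the barycentric subdivisions.

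Thus $D$ is a finite union of convex polytopes, one of them $Q_2$, on each of which $\psi$ is affine with invertible linear part. Choose a linear map $A:X\to Y$ which is onto when restricted to each of the following subspaces:

- a coordinate subspace of dimension at least $m$;
- a hyperplane $L(H)$, where $L$ is one of these linear parts and $H$ is a coordinate hyperplane or is parallel to a facet of one of the polytopes.

A generic $A$ will do, since $n-1\ge m$. Put $g_0=A\psi$. We shall use the following observation.

(∗) If $A$ is onto on the direction of every facet of a convex polytope $R$, then, for some $a>0$, it is $a$-open within $X\setminus\operatorname{int}R$ at every point of that set.

Indeed, at a point of $\partial R$ one can move in the hyperplane of a facet.

Let $S$ be the union of the $d$-dimensional faces of $Q_2$. For some $a_0>0$, the map $g_0$ is $a_0$-open within $D$ at every point of $D\setminus S$. This is clear in $\operatorname{int}Q_2$, and it follows from (∗) on $D\setminus Q_2$. A point of $\partial Q_2\setminus S$ lies in the relative interior of a face of dimension at least $m$, and one moves in that face.

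**Lemma 7.** *There is $C_0$ such that for every small $\rho>0$ one can find an integer $N$ with $2\le N\le C_0\rho^{-d}$, positive homotheties $\iota_1,\dots,\iota_N$ with disjoint images $\iota_i(D)\subset\operatorname{int}D$, points $y_i\in Y$, a number $a_1>0$ and a Lipschitz map $g:D\to Y$ with these properties, where $P=D\setminus\bigcup_i\iota_i(D)$:*

a) *$g=g_0$ on $\partial D$, and $g(P)$ contains $Ax$ for every vertex $x$ of $Q_2$;*

b) *$g\circ\iota_i=y_i+\rho g_0$ for every $i$;*

c) *$g$ is $a_1$-open within $P$ at every point of $P$.*

*Proof.* Cut the polytopes by a cubical grid of mesh $\rho/(2\sqrt n\operatorname{Lip}\psi)$. Let $R_1,\dots,R_N$ be the $n$-dimensional pieces which meet $S$. They cover $S$, they lie in $\operatorname{int}D$ for small $\rho$, and $N\le C_0\rho^{-d}$. Put $g=g_0$ outside them.

Fix $R=R_i$ and $c\in\operatorname{int}R$. Put $y_i=g_0(c)$ and $\alpha(x)=(\psi(x)-\psi(c))/\rho$ on $R$. Then $\alpha$ is affine, $\alpha(R)\subset\operatorname{int}Q_1$, and $g_0=y_i+\rho A\alpha$ on $R$. If $\alpha$ reverses orientation, compose it with the orthogonal reflection which reverses a nonzero vector of $\ker A$. This preserves the properties just listed. By the choice of $A$, (∗) applies to $\alpha(R)$.

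Let $\iota_i(x)=c+\varepsilon x$, with $\varepsilon$ so small that $\iota_i(D)\subset\operatorname{int}R$. There is a bi-Lipschitz homeomorphism
$$\chi:R\setminus\iota_i(\operatorname{int}D)\to Q_1\setminus\operatorname{int}\alpha(R)$$
with $\chi=\alpha$ on $\partial R$ and $\chi(\iota_i(x))=x/3$ for $x\in\partial D$.

To see this, give both shells bi-Lipschitz coordinates $(u,t)\in\mathbb S^{n-1}\times[0,1]$. Here $u$ is the direction from $c$, respectively from $0$, and $t$ is the relative position along the ray, with $t=0$ on $\partial R$, respectively on $\partial\alpha(R)$. Join the linear part of $\alpha$ to the identity by a smooth path $M_t$ of invertible matrices, and put $\chi(u,t)=(M_tu/|M_tu|,t)$.

Define $g=y_i+\rho A\chi$ on the shell and $g=y_i+\rho g_0\circ\iota_i^{-1}$ on $\iota_i(D)$. These definitions agree on $\iota_i(\partial D)$, and they agree with $g_0$ on $\partial R$. So $g$ is Lipschitz and b) holds. No vertex of $Q_2$ is interior to a piece, which gives a).

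At a point of $R\setminus\iota_i(D)$, including a point of $\partial R$, property c) follows from (∗). Any other point of $P$ lies outside $S$, and $g=g_0$ near it. There are finitely many pieces, so one constant $a_1$ suffices. □

**Theorem 2.** *Let $n>m\ge2$, and let $E\subset\mathbb R^n$ be closed and uncountable. There are a Cantor set $\Gamma\subset E$, a number $a>0$ and a continuous map $f:\mathbb R^n\to\mathbb R^m$ such that $(C_a)$ holds on $\mathbb R^n\setminus\Gamma$, while the first component $f_1$ has a local maximum. If $\dim_{ML}E>m-1$, then $f$ can be chosen Lipschitz.*

*Proof.* Take the data of Lemma 7. A *pattern of ratio $\lambda$* is a family of $N$ homotheties $\varphi_i$ of ratio $\lambda>0$ with disjoint images $\varphi_i(D)\subset\operatorname{int}D$.

For each pattern there is a diffeomorphism $H$ of $D$, equal to the identity near $\partial D$, with $H\circ\varphi_i=\iota_i$. Indeed, one can shrink the cubes, move them one at a time, and expand them, keeping them disjoint. The velocity of this motion extends to a smooth compactly supported time-dependent vector field, whose flow gives $H$. Then $g\circ H$ has the properties in Lemma 7, with $\varphi_i$ in place of $\iota_i$ and another constant $a_1$.

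Fix a finite list of patterns of a common ratio $\lambda\le\rho$. Assign one of them, $(\varphi_i^w)$, to each finite word $w$ in the letters $1,\dots,N$, and let $g^w$ be the corresponding map. Put
$$\varphi_\emptyset=\mathrm{id},\quad\varphi_{wi}=\varphi_w\circ\varphi_i^w,\qquad y_\emptyset=0,\quad y_{wi}=y_w+\rho^{|w|}y_i.$$
Let $f^0=g_0$ on $D$ and $f^0(x)=Ax/3$ elsewhere. For $|w|=k$, the map $f^k$ will equal $y_w+\rho^kg_0\circ\varphi_w^{-1}$ on $\varphi_w(D)$. Obtain $f^{k+1}$ by replacing it there with $y_w+\rho^kg^w\circ\varphi_w^{-1}$.

The maps $f^k$ are continuous and converge uniformly to a map $f$. If $\lambda=\rho$, their Lipschitz constants are bounded, so $f$ is Lipschitz. Let
$$\Gamma=\bigcap_k\bigcup_{|w|=k}\varphi_w(D).$$
A point of $D\setminus\Gamma$ lies in some set $\varphi_w(D)\setminus\bigcup_i\varphi_{wi}(D)$, and on this set $f=f^{|w|+1}$. Since the list is finite and $\rho/\lambda\ge1$, there is $a>0$ such that $f$ is $a$-open at every point outside $\Gamma$. By Lemma 2, $(C_a)$ holds there.

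Let $\mu=\max_{Q_1}(Ax)_1>0$. On $\partial D$ we have $f_1\le\mu$, while $\max_Df_1\ge2\mu$ by Lemma 7 a). So $f_1$ has a local maximum. It remains to place $\Gamma$ in $E$.

*The Lipschitz case.* Choose $K\subset E$ with $\dim_LK>s>d$. Call a cube $x+\ell D$, with $\ell<\operatorname{diam}K$, *good* if some $q\in K$ satisfies $\|q-x\|_\infty\le\ell$. The set $K\cap B(q,\ell)$ contains at least $c\rho^{-s}$ points which are $10\rho\ell$-separated in the maximum norm, where $c$ depends only on $K$, $s$ and $n$. Choose $\rho$ so small that $c\rho^{-s}\ge C_0\rho^{-d}$.

Round $N$ of these points to nearest points $x_i$ of the lattice $x+\rho\ell\,\mathbb Z^n$. The cubes $x_i+\rho\ell D$ are good, disjoint and contained in the interior of $x+\ell D$. Only finitely many patterns, all of ratio $\rho$, arise in this way. After a homothety we may assume that $D$ is good. Then $\Gamma\subset\overline K\subset E$.

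*The continuous case.* Use a single pattern, with small $\lambda$ and centers on the first axis, in increasing order. Then $\Gamma$ is a subset of that axis. For some $\gamma>0$, two points of $\Gamma$ whose addresses have longest common prefix $w$ are at distance at least $\gamma\lambda^{|w|}$.

Color each pair of distinct points $x,x'\in E$ by the least $i$ with $|x_i-x_i'|=\|x-x'\|_\infty$. By Galvin's theorem [10, Theorem 19.7], a finite Borel coloring of the pairs of a perfect Polish space is constant on the pairs of some Cantor subset. Since $E$ has a perfect subset, after permuting coordinates it contains a set $\{(t,\phi(t)):t\in K\}$, where $K\subset\mathbb R$ is a Cantor set and $\phi:\mathbb R\to\mathbb R^{n-1}$ is Lipschitz.

Choose closed intervals $I_w$ of length at most $\gamma\lambda^{|w|}$, with interiors meeting $K$, such that $I_{w1},\dots,I_{wN}$ are disjoint subintervals of $I_w$ in increasing order. Matching addresses gives a strictly increasing $1$-Lipschitz map $\theta:\Gamma\to K$. Extend it affinely on the gaps and with slope $1$ on the two remaining rays. Then
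$$\Theta(t,x')=\bigl(\theta(t),\,x'+\phi(\theta(t))\bigr)$$
is a Lipschitz homeomorphism of $X$ with $\Theta(\Gamma)\subset E$. The continuous map $f\circ\Theta^{-1}$ is $(a/\operatorname{Lip}\Theta)$-open at every point outside $\Theta(\Gamma)$, and its first component has a local maximum. □

Call a closed subset of $X$ *sparse* if it is $1$-porous, or if it is $(m-1)$-porous and has Assouad dimension less than $m$. Every $1$-porous set is $k$-porous for all $k\ge1$, so sparse sets are $(m-1)$-porous.

**Theorem 3.** *Let $n>m\ge2$ and let $E\subset\mathbb R^n$ be closed. For maps from $\mathbb R^n$ into $\mathbb R^m$ the following hold.*

a) *$E$ is removable for continuous maps if and only if it is countable.*

b) *If $E$ is a countable union of sparse sets, then it is removable for Lipschitz maps if and only if $\dim_{ML}E\le m-1$.*

c) *The equivalence in* b) *also holds if $\dim_AE<m$ and $\dim_{ML}E\ne m-1$.*

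*Proof.* A map whose first component has a local maximum is not open at that point. So necessity follows from Theorem 2.

For sufficiency, let $(C_a)$ hold on $U\setminus E$, where $U$ is an open ball. Let $\Sigma$ be the closure in $U$ of $\Sigma_a(f)\cap U$. Then $\Sigma\subset E$, and by Lemma 1 it is enough to prove $\Sigma=\emptyset$.

Let $f$ be Lipschitz, and suppose first that $E$ satisfies b) and c) of Proposition 1. The set $\widetilde E=\{(x,f(x)):x\in E\}$ is bi-Lipschitz equivalent to $E$, so it has the same dimensions. Each of its limit sets lies in a Lipschitz graph over a limit set of $E$. Hence $\widetilde E$ inherits $k$-porosity from $E$. Also, $E$ is $n$-porous, since none of its limit sets contains a ball. Thus $\widetilde E$ is porous in $\operatorname{Gr}f$, and Proposition 1 gives $\Sigma=\emptyset$. This proves c).

For b), write $E=\bigcup E_i$ with $E_i$ sparse. If $\Sigma\ne\emptyset$, Baire's theorem gives an open set $U'\subset U$ and an index $i$ with $\emptyset\ne\Sigma\cap U'\subset E_i$. The preceding argument, applied to $E_i$ and $U'$, gives a contradiction.

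For a), suppose $\Sigma\ne\emptyset$. Being countable and closed in $U$, it has an isolated point $x_0$. Then $(x_0,f(x_0))$ is $(b,r)$-blocked for some $b<a$ and all small $r$. Fix a small $r$, the corresponding $v$, and $b'\in(b,a)$.

By Lemma 1, $f$ is open on a punctured neighborhood of $x_0$. Since $m\ge2$, there are points $x$ arbitrarily near $x_0$ with $f(x)$ off the line through $f(x_0)$ and $v$. Divide $[f(x),v]$ into pieces shorter than its distance from $f(x_0)$, and take successive steps with parameter $b'$ towards the division points. No step ends at $(x_0,f(x_0))$, so all targets are reached.

We obtain $u$ with $f(u)=v$ and $|u-x|\le|v-f(x)|/b'$. For $x$ near $x_0$ this gives $b|u-x_0|<r$, contrary to Definition 4. □

**Remark 2.** For Lipschitz maps, a compact Ahlfors $s$-regular set with $s\ne m-1$ is removable exactly when $s<m-1$. At $s=m-1$ both cases occur. A $1$-porous set is removable, while a flat disc is not, because of the fold
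$$(z,w)\in\mathbb R^{m-1}\times\mathbb R^{n-m+1}\mapsto(z,|w|).\tag{6}$$

Hausdorff dimension does not decide removability. For $M\ge3$, let $K_M\subset[0,1]$ consist of the numbers with base $M$ digits in $\{0,\dots,M-2\}$ and with digit $0$ in places $j!+1,\dots,j!+j$ for all $j\ge3$. Then $K_M^n$ is $1$-porous and has Hausdorff dimension $n\log(M-1)/\log M$. The long blocks of zeros give $\dim_{ML}K_M^n=0$. A union of shrinking copies of these sets, together with their limit point, is a compact set of Hausdorff dimension $n$. It is removable by the proof of Theorem 3 b).

Some assumption on $E$ is needed in Theorem 3 b), even far below the critical dimension.

**Proposition 2.** *If $n>m\ge2$, there is a closed set $E\subset\mathbb R^n$ with $\dim_{ML}E=0$ which is not removable for Lipschitz maps into $\mathbb R^m$.*

*Proof.* Y. Solomon and B. Weiss [15] constructed a set $\Lambda\subset X$, whose points are at mutual distances at least $1$, such that for each $\varepsilon>0$ every sufficiently long segment comes within $\varepsilon$ of $\Lambda$. For integers $M\ge20$ and $j\ge1$, the set
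$$P_{M,j}=\{x\in\overline B(0,j):\operatorname{dist}(x,M^{-k}\Lambda)\ge M^{-k-1}\text{ for all }k\ge j\}$$
is therefore compact and $1$-porous.

Let $\dim_LK>0$. If $M$ and $j$ are large, $k\ge j$ and $x\in K$, then $K\cap B(x,M^{-k}/4)$ contains two points at distance at least $5M^{-k-1}$. One of them is at distance at least $2M^{-k-1}$ from $M^{-k}\Lambda$. Choosing such points successively and passing to the limit shows that $\overline K$ meets $P_{M,j}$.

Put $L=2\sqrt m$. An *$i$-curve* is a map $\gamma:\mathbb R\to X$ whose $i$-th coordinate is $t$ and whose remaining part is $L$-Lipschitz. By Lemma 4, there is an open set $O$ which contains all the sets $P_{M,j}$ and in which every $i$-curve spends time at most $1$. Put $E=X\setminus O$. Then $\dim_{ML}E=0$.

We use the width functions of G. Alberti, M. Csörnyei and D. Preiss [1]. For $i\le m$, let
$$f_i(x)=\sup\bigl(\mathcal L^1\{t\le x_i+s:\gamma(t)\in O\}-s\bigr),$$
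the supremum being over $s\ge0$ and $i$-curves with $\gamma(x_i+s)=x+se_i$. Then $0\le f_i\le1$. Continuing curves by segments shows that
$$0\le f_i(x+te_i)-f_i(x)\le t\quad(t\ge0),\qquad|f_i(x+h)-f_i(x)|\le|h|/L\quad(h\perp e_i).$$
The first difference equals $t$ if $[x,x+te_i]\subset O$.

So $f$ is Lipschitz, and locally on $O$ it differs from the coordinate projection by a $\frac12$-Lipschitz map. By the contraction principle and Lemma 2, $(C_{1/2})$ holds on $O$. Since $f$ is bounded, $E$ is not removable. □

For $m=2$, a stable form of the Lipschitz problem can be solved for every closed set. Call $E$ *stably removable* if, for all $L>0$ and $0<b<a$, there is $C$ with the following property. Whenever $\delta>0$, $f$ is $L$-Lipschitz, and $(C_a)$ holds on $\{u\in B(x,r):\operatorname{dist}(u,E)>\delta\}$, one has
$$B(f(x),br)\subset f(B(x,r))+\overline B(0,C\delta).$$

**Theorem 4.** *Let $m=2$ and $n\ge3$. A closed set $E\subset\mathbb R^n$ is stably removable if and only if no limit set of $E$ contains a segment or has modified lower dimension greater than $1$.*

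*Proof.* Suppose that a limit set $E'$ has one of these two properties. By (6) or Theorem 2, there are a Lipschitz map $f$, a compact set $K\subset E'$, a ball $B(x,r)$ and $a>0$ such that $(C_a)$ holds on $B(x,r)\setminus K$ and $f(\overline B(x,r))$ is not a neighborhood of $f(x)$.

For every $\delta>0$, the set $K$ lies within $\delta$ of a rescaled translate of $E$. By Lemma 2, stable removability is invariant under such rescalings, with the same $C$. It would give $B(f(x),ar/2)\subset f(\overline B(x,r))$ as $\delta\to0$, a contradiction.

Conversely, suppose that $E$ is not stably removable. For some $L$ and $b<a$ there are counterexamples $f_j$, $\delta_j$, $B(x_j,r_j)$ with $C=j$. Thus some $v_j\in B(f_j(x_j),br_j)$ is at distance at least $j\delta_j$ from $f_j(B(x_j,r_j))$. A step towards $v_j$ with parameter $b$ gives a $(b,t_j)$-blocked point $(u_j,f_j(u_j))$, with $t_j\ge j\delta_j$ and $B(u_j,t_j/b)\subset B(x_j,r_j)$.

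Translate this point to the origin, rescale by $t_j$ and pass to a subsequence. We obtain a Lipschitz map $f$ and a limit set $E'$ of $E$. By Lemmas 2 and 3,
$$0\in\Sigma_a(f)\cap B(0,1/b)\subset E'.$$
If the condition of the theorem held, $E'$ would be $1$-porous with $\dim_{ML}E'\le1$. This contradicts Proposition 1, applied to $\operatorname{Gr}f$ as in the proof of Theorem 3. □

For $E=\emptyset$, Theorem 1 is the finite-dimensional case of [3, Theorem 1]. An elementary way to remove a set is to lift segments which avoid its image, as we did for countable sets. That requires the image to be small, which can fail once the Hausdorff dimension exceeds $m-1$. Proposition 1 instead lifts through the exceptional set and studies the points where lifting is blocked. The maps in Theorem 2 are not smooth off $\Gamma$, so the negative results depend on (S3) and are not claimed for Clarke's coderivative.

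## 3. AN APPLICATION TO AN OPTIMIZATION PROBLEM

Let $n>m\ge2$ and $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. Consider the problem
$$(\mathrm P)\qquad\min f_1(x);\qquad f_2(x)=\dots=f_m(x)=0.$$

**Definition 5.** A point $x_0$ has *multipliers outside $E$* if there are $x_k\to x_0$ with $x_k\notin E$, unit vectors $y_k^*$, and $x_k^*\in D^*f(x_k)(y_k^*)$ with $x_k^*\to0$.

**Theorem 5.** *Let $n>m\ge2$ and let $E\subset\mathbb R^n$ be closed.*

a) *Every local solution of every problem* (P) *with continuous data has multipliers outside $E$ if and only if $E$ is countable.*

b) *Suppose that $E$ is a countable union of sparse sets. Every local solution of every problem* (P) *with Lipschitz data has multipliers outside $E$ if and only if $\dim_{ML}E\le m-1$.*

*Proof.* Let $x_0$ be a local solution. For large $k$, the set $f(B(x_0,1/k))$ contains no point $(f_1(x_0)-t,0,\dots,0)$ with $t>0$. If $E$ is removable, then $(C_{1/k})$ fails at some point of $B(x_0,1/k)\setminus E$. This gives the required sequences, and Theorem 3 proves sufficiency.

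For necessity, let $f$ be the map from Theorem 2 and let $x_0$ be a local maximum point of $f_1$. Change the sign of $f_1$ and subtract $f_i(x_0)$ from $f_i$ for $i\ge2$. Then $x_0$ solves (P) locally. By Lemma 2, $(C_a)$ still holds outside $E$, so there are no multipliers outside $E$. □

**Corollary 1.** *Let $n>m\ge2$, and let the closed set $E\subset\mathbb R^n$ be a countable union of sparse sets, with $\dim_{ML}E\le m-1$. Suppose that $f$ is Lipschitz and is differentiable outside $E$. If $x_0$ is a local solution of* (P)*, then there are $x_k\to x_0$, $x_k\notin E$, such that $f'(x_k)$ converges to a matrix of rank less than $m$.*

*Proof.* Apply Theorem 5 with the Fréchet subdifferential, for which $x_k^*=f'(x_k)^Ty_k^*$. Pass to a subsequence along which $f'(x_k)$ and $y_k^*$ converge. □

**Remark 3.** Corollary 1 gives multipliers for a limit of Jacobians, with no convex combination and no information about $f$ on $E$. The argument also applies to the set-valued problem of [3, Section 3], in finite dimensions. It is shown there that a weak local minimum prevents the product of the objective and constraint multifunctions from being open. Theorem 1 then gives approximate multipliers at points of the graph of that product lying outside any set which satisfies its conditions a)–c).
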